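# Time Stepping for Measures in Constrained Dynamical Systems: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives an elementary proof of the theorem of Chhatoi, Tanwani and Henrion on the time discretization of measures driven by a vector field and confined to a moving convex set. The discrete measures are images of the initial measure under explicit polygonal curves. One inequality shows that these curves converge and identifies their limit, and integration over the initial point then gives the convergence of measures and momenta. The proof uses no compactness in spaces of measures, no Benamou–Brenier functional and no superposition principle, and it does not presuppose the existence of the flow. It also covers unbounded constraint sets and gives a rate. We treat the two companion theorems, on regularization and on the continuity equation, by the same elementary means. Examples show where the original statements need correction.

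**Keywords:** Sweeping process, Catching-up algorithm, Continuity equation, Wasserstein metric.

## 1. Introduction

When the initial state of a dynamical system is known only through its probability law, this law has to be propagated in time. For an ordinary differential equation with Lipschitz right-hand side, the law at time $t$ is the image of the initial law under the flow, and it solves the continuity equation (Ambrosio et al., 2005, Chapter 8). State constraints complicate the picture, because the velocity becomes discontinuous and mass can concentrate on the boundary.

This article deals with the constrained system

$$\dot x(t)\in F(t,x(t)):=f(t,x(t))-\mathcal N_{S(t)}(x(t)), \tag{1}$$

where $\mathcal N_{S(t)}$ is the normal cone to a moving convex set. For $f=0$ and a single initial state, Moreau (1977) solved (1) by successive projections, a method known as the catching-up algorithm. See Kunze and Monteiro Marques (2000) for an exposition and Edmond and Thibault (2006) for the case with drift. Error bounds of order $1/2$ for related schemes appear in Bernicot and Venel (2010) and Cao and Saoud (2026).

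Di Marino et al. (2016) extended the algorithm to measures when $f=0$, and Maltugueva and Pogodaev (2021) allowed nonlocal drifts and prox-regular sets. Chhatoi, Tanwani and Henrion (2024), cited below as CTH, study the evolution of measures under (1) in three ways. We take their Theorem 3 as the main result. It asserts that the time-discretized measures converge to the image of the initial law under the flow, and that their momenta converge too.

Their proof works in the space of measures. It extracts limits by the Arzelà–Ascoli theorem in Wasserstein space and by weak compactness. It obtains a velocity from the lower semicontinuity of the Benamou–Brenier functional, and checks the inclusion on a second interpolation. It then identifies the limit through the superposition principle and the well-posedness of (1). Maltugueva and Pogodaev (2021) use the same compactness method, with uniqueness obtained by differentiating the Wasserstein distance.

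The contribution of this article is a proof that needs none of these steps. Particles obeying (1) do not interact, so one can pass to the limit for each initial point and integrate afterwards. Trajectories that meet stay together, so the limit velocity can be read off from the flow. Section 3 carries this out with Gronwall's lemma and dominated convergence, for all interpolations at once.

The ingredients have precedents. Lemma 1 is a condensed form of Moreau's comparison of two discretizations, written with the distance function in the spirit of Thibault (2003), and its conclusion is classical. Passing from trajectories to measures is the method of Souaiby et al. (2023) for regularization, and of Cavagnari et al. (2023) for dissipative evolutions. Lipschitz test functions are used to compare interpolated momenta in Maltugueva and Pogodaev (2021). What we add is that these simple devices prove the whole theorem.

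Section 4 proves a corrected form of CTH's Theorem 2. Section 5 recalls their Theorem 1 and derives its uniqueness consequence without the superposition principle. Finally, three points in their Theorem 3 must be made precise: the sampling of $f$, an index in one momentum, and the meaning of weak star convergence. In each case we adopt the reading used in their proof, and Section 6 shows that the alternative is false.

## 2. Preliminaries and Overview

### 2.1. Constrained Dynamics

Let $f:[0,T]\times\mathbb R^n\to\mathbb R^n$ be measurable in $t$. The standing hypotheses are those of CTH.

**Assumption 1.** For some $L_f>0$ and all $t,x,y$, we have $|f(t,x)|\le L_f(1+|x|)$ and $|f(t,x)-f(t,y)|\le L_f|x-y|$.

**Assumption 2.** The sets $S(t)\subset\mathbb R^n$ are nonempty, closed and convex, and their Hausdorff distances satisfy $d_H(S(t),S(s))\le L_s|t-s|$.

For $x\in S(t)$, the cone $\mathcal N_{S(t)}(x)$ consists of the vectors $p$ with $\langle p,z-x\rangle\le0$ for all $z\in S(t)$. It is empty for $x\notin S(t)$. A solution of (1) is an absolutely continuous curve with $x(t)\in S(t)$ that satisfies (1) almost everywhere.

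Let $P_t$ be the projection onto $S(t)$, and let $d_t(x):=|x-P_tx|$. The map $P_t$ is nonexpansive, and $x-P_tx\in\mathcal N_{S(t)}(P_tx)$. Assumption 2 gives

$$|d_t(x)-d_s(y)|\le|x-y|+L_s|t-s|. \tag{2}$$

For $p\in\mathcal N_{S(t)}(x)$ and any $z\in\mathbb R^n$,

$$\langle p,z-x\rangle\le\langle p,z-P_tz\rangle\le|p|\,d_t(z). \tag{3}$$

Adding the defining inequalities at two points shows that the normal cone is monotone. Hence

$$\langle u-w,x-y\rangle\le L_f|x-y|^2\qquad\text{for }u\in F(t,x),\ w\in F(t,y). \tag{4}$$

By Gronwall's lemma, any two solutions therefore satisfy

$$|x(t)-y(t)|\le e^{L_f(t-s)}|x(s)-y(s)|,\qquad s\le t. \tag{5}$$

### 2.2. Measures and the Wasserstein Metric

We write $Y_\#\pi$ for the image of a scalar or vector measure $\pi$ under a map $Y$. For $q\ge1$, the distance $W_q(\mu,\nu)$ is the infimum of $\|x-y\|_{L^q(\pi)}$ over all couplings $\pi$ of $\mu$ and $\nu$. Besides the triangle inequality, we use only the following consequence of the definition, valid for any probability measure $\pi$:

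$$W_q(Y_\#\pi,Z_\#\pi)\le\|Y-Z\|_{L^q(\pi)}. \tag{6}$$

Throughout, $\mu_0$ is a Borel probability measure on $S(0)$.

## 3. Time Discretization and Optimal Transport

### 3.1. Construction of the Curves

Let $\tau=T/N$, $t_k=k\tau$ and $f_k:=f(t_k,\cdot)$. Starting from $\rho_0=\mu_0$, the scheme and its velocities are

$$G^k(x):=P_{t_{k+1}}\big(x+\tau f_k(x)\big),\qquad \rho_{k+1}:=G^k_\#\rho_k,\qquad w_k:=\frac{G^k-\mathrm{id}}{\tau}. \tag{7}$$

CTH write $\mu_k^\tau$ for $\rho_k$ and $v^\tau_{k+1}$ for $w_k$. Set $f^\tau(t,\cdot):=f_k$ for $t\in(t_k,t_{k+1}]$. The samples must represent $f$ in the following sense.

**Assumption 3.** For each $x$, we have $f^\tau(t,x)\to f(t,x)$ for almost every $t$ as $\tau\to0$.

This holds whenever each $f(\cdot,x)$ is continuous almost everywhere. CTH do not list such a condition, but they use it when they replace $f_k$ by $f$ in the limit, and it cannot be dropped (Example 1). The maps $f^\tau(t,\cdot)$ share a Lipschitz constant. Applying Assumption 3 to rational $x$ thus shows that, for almost every $t$, the convergence is uniform on bounded sets.

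To interpolate, choose couplings $\pi_k$ of $\rho_k$ and $\rho_{k+1}$ that cost no more than the scheme itself:

$$\int|y-x|^2\,d\pi_k(x,y)\le\tau^2\int|w_k|^2\,d\rho_k. \tag{8}$$

Choose also a Borel function $\theta:[0,T]\to[0,1]$, which may depend on $\tau$, and put $I_t(x,y):=x+\theta(t)(y-x)$. Let $\mu_0^\tau:=\mu_0$, and for $t\in(t_k,t_{k+1}]$ define the measure and its momentum by

$$\mu^\tau_t:=(I_t)_\#\pi_k,\qquad E^\tau_t:=(I_t)_\#\big(w_k(x)\,\pi_k\big). \tag{9}$$

This includes both constructions of CTH.

1. *Geodesic interpolation.* Take $\pi_k$ optimal and $\theta(t)=(t-t_k)/\tau$. If $\pi_k$ is induced by a map $G^*$ and $G_t:=(1-\theta)\,\mathrm{id}+\theta G^*$ is injective, then (9) becomes their definition $\mu_t^\tau=(G_t)_\#\rho_k$, $E_t^\tau=(w_k\circ G_t^{-1})\mu^\tau_t$.

2. *Piecewise constant interpolation.* Take $\pi_k=(\mathrm{id},G^k)_\#\rho_k$. The choice $\theta\equiv1$ gives their curve $\hat\mu_t^\tau=\rho_{k+1}$, with each velocity attached to its arrival point. The choice $\theta\equiv0$ gives the momentum $\hat E_t^\tau=w_k\rho_k$ used in part (4) of their proof (see Example 2).

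### 3.2. Convergence Result

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\mu_0$ have finite second moment. Then (1) has a flow $X_t$ on $S(0)$. There is a measurable field $v$, independent of $\mu_0$, with*

$$v_t(x)\in f(t,x)-\mathcal N_{S(t)}(x)\qquad\text{for all }t\in[0,T],\ x\in S(t),$$

*such that $\mu_t:=(X_t)_\#\mu_0$ is a weak solution of $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$. For every interpolation (9), as $\tau\to0$:*

- *$\mu_t^\tau\to\mu_t$ in $W_2$, uniformly in $t\in[0,T]$;*
- *$E^\tau_t\,dt\to v_t\mu_t\,dt$ in the weak star sense, as vector measures on $[0,T]\times\mathbb R^n$.*

CTH assume that all the sets $S(t)$ lie in one compact set, in which case the moment condition is automatic.

We first follow a single particle. For $a\in S(0)$, let $x_0=a$ and $x_{k+1}=G^k(x_k)$. Let $t\mapsto X^\tau_t(a)$ be the piecewise affine curve with value $x_k$ at $t_k$, and put

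$$M(a):=e^{L_fT}\big(L_f(1+|a|)+L_s\big).$$

**Lemma 1.** *For each $a\in S(0)$, the curves $X^\tau_t(a)$ converge uniformly in $t$ to the unique solution $X_t(a)$ of (1) starting at $a$. Their derivatives converge weakly in $L^2(0,T)$. For almost every $t$,*

$$|\dot X^\tau_t(a)|\le M(a),\qquad|\dot X_t(a)|\le M(a),\qquad|f(t,X_t(a))-\dot X_t(a)|\le M(a). \tag{10}$$

*Proof.* Write $M=M(a)$ and $x^\tau(t)=X^\tau_t(a)$. By (7), the vector $p_k:=f_k(x_k)-w_k(x_k)$ lies in $\mathcal N_{S(t_{k+1})}(x_{k+1})$. Put $m_k:=L_f(1+|x_k|)+L_s$. Since $x_k\in S(t_k)$, nonexpansiveness and (2) give

$$\tau|w_k(x_k)|\le\tau|f_k(x_k)|+d_{t_{k+1}}(x_k)\le\tau m_k,\qquad \tau|p_k|=d_{t_{k+1}}\big(x_k+\tau f_k(x_k)\big)\le\tau m_k .$$

Hence $m_{k+1}\le(1+\tau L_f)m_k$, so $m_k\le M$ for all $k\le N$, and $|\dot x^\tau|\le M$.

For $t\in(t_k,t_{k+1})$, set $p^\tau(t):=p_k$ and $r^\tau(t):=f_k(x_k)-f(t,x^\tau(t))$, so that

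$$\dot x^\tau=f(t,x^\tau)+r^\tau-p^\tau. \tag{11}$$

The point $x^\tau(t)$ is within $M\tau$ of both $x_k$ and $x_{k+1}$. Thus $r^\tau\to0$ almost everywhere by Assumptions 1 and 3, and also in $L^2$ because $|r^\tau|\le2M$. Moreover, (2) and (3) at $(t_{k+1},x_{k+1})$, together with $L_s\le M$, give

$$d_t(x^\tau(t))\le2M\tau,\qquad \langle p^\tau(t),z-x^\tau(t)\rangle\le M\,d_t(z)+2M^2\tau\quad\text{for all }z\in\mathbb R^n. \tag{12}$$

We use (12) twice. First, let $\sigma$ be another step size and take $z=x^\sigma(t)$. This gives $\langle p^\tau,x^\sigma-x^\tau\rangle\le2M^2(\tau+\sigma)$, and the same holds with $\tau$ and $\sigma$ exchanged. By (11),

$$\frac d{dt}|x^\tau-x^\sigma|^2\le(2L_f+1)|x^\tau-x^\sigma|^2+|r^\tau-r^\sigma|^2+8M^2(\tau+\sigma),$$

and Gronwall's lemma yields

$$\sup_t|x^\tau-x^\sigma|^2\le e^{(2L_f+1)T}\Big(\|r^\tau-r^\sigma\|_{L^2}^2+8M^2T(\tau+\sigma)\Big). \tag{13}$$

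So $x^\tau$ converges uniformly to an $M$-Lipschitz curve $x$, and $x(t)\in S(t)$ by (12). The derivatives $\dot x^\tau$ are bounded and their integrals over intervals converge to those of $\dot x$, so $\dot x^\tau\rightharpoonup\dot x$ in $L^2$. By (11), $p^\tau\rightharpoonup p:=f(t,x)-\dot x$, and therefore $|p|\le M$.

Second, fix $z\in\mathbb Q^n$ in (12) and take the weak limit. We get $\langle p(t),z-x(t)\rangle\le M\,d_t(z)$ for almost every $t$. By continuity in $z$, this holds for all $z\in\mathbb R^n$ outside a single null set of times. Taking $z\in S(t)$ gives $p(t)\in\mathcal N_{S(t)}(x(t))$. Thus $x$ solves (1), and it is unique by (5). ∎

*Proof of Theorem 1.* There are three parts, dealing with the measures, the velocity and the momenta. We write $\|\cdot\|$ for the norm of $L^2(\mu_0)$, and note that $\|M\|<\infty$.

*(1) Convergence of the measures.* The maps $X^\tau$ are continuous in $(t,a)$ by construction, and so is $X$ by (5) and (10). Since $|X^\tau_t-X_t|\le2TM$, Lemma 1 and dominated convergence give

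$$\delta_\tau:=\big\|\sup_t|X^\tau_t-X_t|\big\|\to0 .$$

By construction, $\rho_k=(X^\tau_{t_k})_\#\mu_0$, and $\dot X^\tau_t=w_k\circ X^\tau_{t_k}$ on $(t_k,t_{k+1})$. Hence (8) and (10) give, for $t\in(t_k,t_{k+1}]$,

$$\|w_k\|_{L^2(\rho_k)}\le\|M\|,\qquad\|I_t(x,y)-x\|_{L^2(\pi_k)}\le\tau\|M\|,\qquad\|X^\tau_{t_k}-X_t\|\le\tau\|M\|+\delta_\tau. \tag{14}$$

By (6),

$$W_2(\mu^\tau_t,\mu_t)\le W_2(\mu^\tau_t,\rho_k)+W_2(\rho_k,\mu_t)\le2\tau\|M\|+\delta_\tau=:\varepsilon_\tau\to0 .$$

*(2) The velocity field.* Put $X_s:=X_T$ for $s>T$. By (5), trajectories that meet coincide afterwards. The quotients

$$q_j(t,X_t(a)):=j\big(X_{t+1/j}(a)-X_t(a)\big),\qquad j\ge1,$$

are therefore well defined on the range of the continuous map $(t,a)\mapsto(t,X_t(a))$. They are Borel, since the preimage of a closed set under $q_j$ is a continuous image of a closed subset of $[0,T]\times S(0)$, hence $\sigma$-compact.

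Let $v_t(x):=\lim_jq_j(t,x)$ where this limit exists and belongs to $F(t,x)$, and let $v_t(x):=f(t,x)$ elsewhere. Then $v_t(x)\in F(t,x)$ for all $x\in S(t)$. The field is measurable because, for $x\in S(t)$, the relation $p\in\mathcal N_{S(t)}(x)$ is the closed condition $d_t(x+p)=|p|$. Since $X_t(a)$ solves (1),

$$\dot X_t(a)=v_t(X_t(a))\qquad\text{for every }a\text{ and almost every }t. \tag{15}$$

For a test function $\varphi\in C^1_c$, apply the chain rule to $\varphi(t,X_t(a))$ and integrate against $dt\,d\mu_0(a)$. The result is the continuity equation.

*(3) Convergence of the momenta.* The measures $E^\tau_t\,dt$ and $v_t\mu_t\,dt$ have total variation at most $T\|M\|$. By density and scaling, it suffices to test against a bounded $1$-Lipschitz function $\varphi:[0,T]\times\mathbb R^n\to\mathbb R^n$. By (9),

$$\int\varphi(t,\cdot)\cdot dE^\tau_t=\int\varphi(t,I_t(x,y))\cdot w_k(x)\,d\pi_k .$$

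Replacing $I_t(x,y)$ by $x$ turns this into $\int\varphi(t,X^\tau_{t_k})\cdot\dot X^\tau_t\,d\mu_0$. We then replace $X^\tau_{t_k}$ by $X_t$. Both errors are bounded by (14) and the Cauchy–Schwarz inequality, which give

$$\Big|\int\varphi(t,\cdot)\cdot dE^\tau_t-\int\varphi(t,X_t)\cdot\dot X^\tau_t\,d\mu_0\Big|\le\varepsilon_\tau\|M\|\qquad\text{for almost every }t.$$

For each $a$, Lemma 1 and (15) give

$$\int_0^T\varphi(t,X_t(a))\cdot\dot X^\tau_t(a)\,dt\;\longrightarrow\;\int_0^T\varphi(t,X_t(a))\cdot v_t(X_t(a))\,dt,$$

and these integrals are dominated by $T\,M(a)\sup|\varphi|$. Integrating against $\mu_0$, we conclude that $\iint\varphi\cdot dE^\tau_t\,dt\to\iint\varphi\cdot v_t\,d\mu_t\,dt$. ∎

**Remark 1.** Suppose that $|f(t,x)-f(s,x)|\le H(1+|x|)|t-s|^{1/2}$, as is the case for autonomous $f$. Then $|r^\tau|\le M(H\sqrt\tau/L_f+L_f\tau)$. Letting $\sigma\to0$ in (13) gives $\sup_tW_2(\mu^\tau_t,\mu_t)=O(\sqrt\tau)$.

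**Remark 2.** If $f_k$ is instead the mean of $f$ over $[t_k,t_{k+1}]$, Assumption 3 follows from Lebesgue's differentiation theorem, and the proof is unchanged. In particular, the flow exists and satisfies (10) under Assumptions 1 and 2 alone.

## 4. Functional Regularization

For $\lambda>0$, let $X^\lambda_t$ be the flow of the Moreau–Yosida approximation

$$\dot x^\lambda=f(t,x^\lambda)-Y,\qquad Y:=\lambda^{-1}(x^\lambda-P_tx^\lambda),$$

and let $\mu^\lambda_t:=(X^\lambda_t)_\#\mu_0$. We use the standard monotonicity computation (Brezis, 1973). Comparing $x^\lambda$ directly with the exact solution removes the need for any bound on $Y$.

**Theorem 2.** *Under Assumptions 1 and 2, for all $q\ge1$ and $t\in[0,T]$,*

$$W_q(\mu^\lambda_t,\mu_t)\le\sqrt{\frac{\lambda\,(e^{2L_ft}-1)}{4L_f}}\;\|M\|_{L^q(\mu_0)}. \tag{16}$$

*Proof.* Let $x^\lambda$ and the solution $x$ of (1) both start at $a$, and put $p:=f(t,x)-\dot x$. We have $x^\lambda-x=\lambda Y+(P_tx^\lambda-x)$ and $Y\in\mathcal N_{S(t)}(P_tx^\lambda)$. Monotonicity gives

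$$\langle Y-p,x^\lambda-x\rangle\ge\lambda\langle Y-p,Y\rangle\ge-\tfrac\lambda4|p|^2 .$$

With (10), this yields $\frac d{dt}|x^\lambda-x|^2\le2L_f|x^\lambda-x|^2+\frac\lambda2M(a)^2$. Apply Gronwall's lemma and then (6). ∎

**Remark 3.** The bound printed in Theorem 2 of CTH is proportional to $\int|a|\,d\mu_0$, and it cannot hold in that form. For $f=-1$, $S=[0,\infty)$ and $\mu_0=\delta_0$ it vanishes, whereas $W_1(\mu^\lambda_t,\mu_t)=\lambda(1-e^{-t/\lambda})$. What their argument establishes is (16) for $q=1$, with $M(a)$ replaced by

$$\sqrt2\,\big(L_f(1+\kappa+e^{2L_fT}|a|)+L_s\big),\qquad\kappa=(e^{2L_fT}-1)\frac{2L_f+L_s}{2L_f}.$$

Since $L_f\kappa\ge(e^{L_fT}-1)(L_f+L_s)$, the bound (16) implies this one.

## 5. Continuity Equation and its Measure Solutions

Let $\mathcal F(t,x)\subset\mathbb R^n$ be convex sets. Let $\hat\mu$ be a finite nonnegative measure concentrated on $\{(t,x,u):u\in\mathcal F(t,x)\}$, with $|u|$ integrable on sets where $x$ is bounded. CTH consider the equation

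$$\int\varphi(T,\cdot)\,d\nu_T-\int\varphi(0,\cdot)\,d\mu_0=\int(\partial_t\varphi+u\cdot\nabla_x\varphi)\,d\hat\mu, \tag{17}$$

where $\nu_T$ is a finite nonnegative measure. As in their proof, the test functions are of class $C^1$, and either have compact support or depend on $t$ only. The second kind follows from the first by a cutoff when $|u|/(1+|x|)$ is integrable.

**Theorem 3.** *Let $\hat\mu$ satisfy (17).*

1. *We have $d\hat\mu=d\omega(u|t,x)\,d\nu_t(x)\,dt$, with probability measures $\nu_t$ on $\mathbb R^n$ and $\omega(\cdot|t,x)$ on $\mathcal F(t,x)$. The family $\nu_t$ solves the continuity equation with velocity $\int u\,d\omega(u|t,x)$.*
2. *If $\mathcal F=F$ and Assumptions 1 and 2 hold, then $\nu_t=(X_t)_\#\mu_0$ for almost every $t$ and for $t=T$.*

*Proof.* *(1)* This part follows CTH. The test function $1$ shows that $\nu_T$ has mass one. The test functions $\int_0^th$, with $h$ continuous, then show that the time marginal of $\hat\mu$ is Lebesgue measure. Disintegrate twice and substitute in (17).

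*(2)* We show that mass cannot leave a union of tubes around trajectories. Fix a countable dense set $D\subset S(0)$, and a nonincreasing $C^1$ function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. For $a_1,\dots,a_m\in D$ and rational $r>0$, put

$$g_i(t,x):=r^{-2}e^{-2L_ft}|x-X_t(a_i)|^2,\qquad\psi:=1-\prod_{i=1}^m\big(1-\chi(g_i)\big).$$

By (4) and part (1), $(\partial_t+u\cdot\nabla_x)g_i\le0$ holds $\hat\mu$-almost everywhere. Hence $(\partial_t+u\cdot\nabla_x)\psi\ge0$.

Products of $\psi$ with $C^1$ functions of $t$ are admissible in (17). To see this, mollify the Lipschitz curves $X_t(a_i)$ and use dominated convergence, noting that their derivatives converge boundedly for almost every $t$. Testing with $\psi\int_t^Th$ for continuous $h\ge0$, and with $\psi$ itself, gives

$$\int\psi(t,\cdot)\,d\nu_t\ge\int\psi(0,\cdot)\,d\mu_0 \tag{18}$$

for almost every $t$ and for $t=T$. There are countably many $\psi$, so one exceptional null set serves for all. Fix $t$ outside it.

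Given a compact set $K\subset S(0)$, choose the $a_i$ so that the open balls $B(a_i,r)$ cover $K$ and each meets $K$. Then $0\le\psi\le1$ and $\psi(0,\cdot)=1$ on $K$. By (5), $\psi(t,\cdot)$ vanishes outside the $3re^{L_ft}$-neighborhood of the compact set $X_t(K)$. Letting $r\to0$ in (18) gives $\nu_t(X_t(K))\ge\mu_0(K)$.

By inner regularity, $\nu_t(B)\ge\mu_0(X_t^{-1}(B))$ for every Borel set $B$. Both sides define probability measures, so they are equal. ∎

## 6. Examples

These examples justify the formulation of Theorem 1 and play no part in its proof. Each satisfies Assumptions 1 and 2 with uniformly bounded sets $S(t)$.

**Example 1 (sampling of the drift).** Let $T=1$, $S=[0,1]$ and $\mu_0=\delta_0$. Let $f(t,x)=1$ for rational $t$ and $f(t,x)=0$ otherwise. The scheme ends at $\delta_1$ for every $N$, while $\mu_t=\delta_0$ for all $t$. So Assumption 3 cannot be omitted.

**Example 2 (the piecewise constant momentum).** The definition of $\hat E_t^\tau$ printed in CTH reads $w_k\rho_{k+1}$, whereas their proof uses $w_k\rho_k$. Let $T=1$, $f=0$, $S(t)=[t,t+1]$ and $\mu_0=\delta_0$. Then $w_k$ vanishes on $S(t_{k+1})$, so $w_k\rho_{k+1}=0$, while $v_t\mu_t=\delta_t$ for $t<1$. The version in their proof is the correct one.

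**Example 3 (momenta at a fixed time).** The momenta converge as measures in time and space. They need not converge for almost every fixed $t$, even when $f$ is continuous.

Let $n=2$, $T=3$ and $\mu_0=\delta_{(1/2,-1/2)}$. For $j\ge1$, put

$$\tau_j=100^{-j},\qquad b_j=(\tfrac12,-2^{-j}),\qquad u_j=b_j/|b_j|,\qquad h_j(t)=\operatorname{dist}(t,2\tau_j\mathbb Z).$$

Set also $b_\infty=(\frac12,0)$, $u_\infty=(1,0)$ and $h_\infty=0$. Define

$$S(t)=\{x:|x|\le1,\ \langle x,u_j\rangle\le1-h_j(t)\text{ for all }j\},$$

$$f(t,x)=\begin{cases}\big(0,\ \sum_{i\ge1}2^{-i}\sin^2(\pi t/\tau_i)\big),&t\le1,\\[2pt] 4(t-1)x,&t\ge1.\end{cases}$$

The field $f$ is continuous. Each $S(t)$ contains the disc of radius $0.99$, and $S(t)\subset(1+2|t-s|)S(s)$, so Assumption 2 holds with $L_s=2$.

On $[0,1]$ the constraint is inactive. With step $\tau_j$, the terms $i\ge j$ of the series vanish on the grid, and each remaining squared sine has grid average $\frac12$. At time $1$, the discrete particle is therefore at $b_j$, and the exact one is at $b_\infty$.

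For finite $i$ and $j\ne i$, we have $|\det(u_i,u_j)|\ge|2^{-i}-2^{-j}|\ge2^{-i-1}$. Thus $\langle u_i,u_j\rangle\le1-4^{-i}/8\le1-\tau_i$, and it follows that

$$P_t(su_j)=\min\{s,1-h_j(t)\}\,u_j\qquad(s\ge0,\ 1\le j\le\infty).$$

After time $1$, each particle thus stays on its ray, at radius at least $\frac12$. For $t\ge2$ the outward drift is at least $2$, while the wall moves with speed at most $1$. So from time $\frac52$ on, each particle follows its wall.

For every $t\in(\frac52,3)$, the exact particle is at rest and $v_t\mu_t=0$. However, $E^{\tau_j}_t$ is supported in the unit disc and $E^{\tau_j}_t(\mathbb R^2)=\pm u_j$ is a unit vector for every $j$.

## 7. Conclusion

The convergence of the time-stepping scheme for measures follows from inequality (12) for one particle and an integration over the initial point. The same argument constructs the flow and an admissible velocity field, and it handles every interpolation of the form (9). It relies on the absence of interaction between particles. It therefore does not replace the optimal transport methods of Di Marino et al. (2016) for density constraints or diffusion.
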